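\documentclass[fleqn,10pt]{article}
\usepackage[a4paper,left=3cm,right=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumitem,algorithm}
\setlist[description]{leftmargin=*}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ee}{\bm{e}}
\newcommand{\oo}{\bm{o}}
\newcommand{\pp}{\bm{p}}
\newcommand{\qq}{\bm{q}}
\newcommand{\xx}{\bm{x}}
\newcommand{\yy}{\bm{y}}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}
\title{Exact Hyperbolic Recovery from $d+1$ Landmarks\\ with Unknown Curvature}
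\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Keller-Ressel and Nargang proved that their method L-hydra reconstructs a point configuration in $d$-dimensional hyperbolic space from the distances to $d+1$ landmarks, provided that the curvature is known. We show that the curvature can be recovered from the same data. For every configuration of $n$ distinct points and every choice of $d$ landmarks, all but at most $C_d$ choices of the last landmark rule out every false curvature. The constant $C_d$ is not explicit, but depends only on the dimension. Hence not knowing the curvature adds only $\cO(1/n)$ to the failure probability of $d+1$ random landmarks, and it adds nothing once the number of landmarks exceeds a bound depending on $d$. In the hyperbolic plane five landmarks always suffice and four do not. Examples show that exceptional choices of landmarks exist, and that the result fails on spheres.
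\end{abstract}

\section{Introduction}
Landmark methods embed large networks and other distance data while measuring only the distances to a few selected nodes \cite{dST,CK}. For hyperbolic target spaces, Keller-Ressel and Nargang \cite{KN} gave a recovery guarantee: their algorithm \texttt{L-hydra} reconstructs any configuration in hyperbolic $d$-space from its distances to $d+1$ landmarks which do not lie in a hyperplane. The guarantee requires the true curvature as an input. In applications, including the experiments of \cite{KN}, the curvature is instead fitted to the landmark distances, and the theorem does not cover this step. The step can go wrong, since a false curvature may fit all measured distances exactly. Here, we prove that this is rare for \emph{every} configuration. Once $d$ landmarks are fixed, at most $C_d$ choices of the last one allow a false curvature, however many points there are and wherever they lie (Theorem~\ref{thm:exact}). For all other choices that satisfy the hypothesis of \cite{KN}, an extension of \texttt{L-hydra}, which we call \texttt{K-hydra}, recovers both the curvature and the points. No genericity or separation of the points is assumed, and the number $d+1$ is optimal even for known curvature. It follows that boundedly many landmarks suffice without any exception (Corollary~\ref{cor:landmarks}). The proof turns a large set of exceptional choices into an analytic arc of such choices, and excludes this arc by Ax's transcendence theorem and by continuation into the complex hyperboloid. Finally, Section~\ref{sec:examples} gives examples which show the limits of these results.

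\section{Background}

\subsection{Hyperbolic space}
Throughout, $d\ge2$. We use the Lorentz product $\xx\circ\yy=x_1y_1-x_2y_2-\dots-x_{d+1}y_{d+1}$ on $\RR^{d+1}$, extended bilinearly to $\CC^{d+1}$, and set
\[
\cC=\{\xx\in\RR^{d+1}:\xx\circ\xx>0,\ x_1>0\},\qquad \cH_d=\{\xx\in\cC:\xx\circ\xx=1\}.
\]
With $\rho(\xx,\yy)=\arcosh(\xx\circ\yy)$, the distance of curvature $-\kappa$ on $\cH_d$ is $\rho/\sqrt\kappa$. Points of $\cH_d$ are \emph{spanning} if they span $\RR^{d+1}$, i.e., lie in no hyperplane of $\cH_d$, and \emph{collinear} if they lie on a geodesic. A symmetric matrix has \emph{signature $(1,d)$} if it has exactly one positive and exactly $d$ negative eigenvalues; zero eigenvalues are allowed. A \emph{$\lambda$-similarity}, $\lambda>0$, is a map from a subset of $\cH_d$ to $\cH_d$ which multiplies all distances by $\lambda$. The following facts are standard, cf.~\cite[Ch.~3]{Rat} and \cite[Thm.~A]{PV1}.
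\begin{enumerate}[label=(H\arabic*)]
\item If $\xx\circ\xx>0$, the Lorentz product is negative definite on the orthogonal complement of $\xx$. Two non-zero vectors of $\overline\cC$ have a non-negative product, which is positive if one of them is in $\cC$. In particular, if $\yy\circ\yy=1$ and $\yy\circ\qq>0$ for some $\qq\in\cH_d$, then $\yy\in\cH_d$.
\item A symmetric matrix with positive entries and unit diagonal is the Gram matrix $[\yy_i\circ\yy_j]$ of spanning points in $\cH_d$ if and only if it has signature $(1,d)$. A Gram matrix determines points of $\cH_d$ up to isometry.
\item A set is collinear if and only if each of its triples satisfies a triangle inequality with equality. Hence similarities and their inverses preserve collinearity.
\end{enumerate}
The function $\cosh$ maps the strip $|\operatorname{Im}w|<\pi$ onto $\CC\setminus(-\infty,-1]$ and identifies only $w$ with $-w$. Therefore
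\begin{equation}\label{eq:T}
T_\lambda(\cosh w):=\cosh(\lambda w),\qquad |\operatorname{Im}w|<\pi,
\end{equation}
defines a function $T_\lambda(u)$ which is jointly holomorphic in $\lambda\in\CC$ and $u\in\CC\setminus(-\infty,-1]$. For integer $\lambda$ it is a Chebyshev polynomial. For points of $\cH_d$ we write
\[
G_\lambda(\xx_1,\dots,\xx_r):=[T_\lambda(\xx_i\circ\xx_j)]_{i,j}=[\cosh(\lambda\rho(\xx_i,\xx_j))]_{i,j}.
\]

\subsection{Landmark-based embeddings}
Let $\xx_1,\dots,\xx_n\in\cH_d$ have distances $d_{ij}=\rho(\xx_i,\xx_j)/\sqrt\kappa$, and let $L\subset\{1,\dots,n\}$ index $l$ landmarks. We observe the matrix $D_L$ of distances among the landmarks and the matrix $D_N$ of distances from the other points to the landmarks. The algorithm \texttt{L-hydra} embeds the landmarks by an eigendecomposition of $\cosh(\sqrt\kappa D_L)$, with $\cosh$ applied entrywise, and places the other points by linear least squares. It returns a result only if this matrix has at least $d$ negative eigenvalues.

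\begin{thm}[{Keller-Ressel and Nargang \cite[Thm.~3.1]{KN}}]\label{thm:KN}
If the landmarks are spanning, then $\texttt{L-hydra}\,(D_L,D_N,d,\kappa)$ returns $\xx_1,\dots,\xx_n$ up to an isometry of $\cH_d$.
\end{thm}

Fewer than $d+1$ landmarks cannot suffice in general. They lie in a hyperplane, and any single point can be reflected in it without changing the data. Putinar and Vishwakarma have since treated more general patterns of measurements, namely chordal graphs \cite{PV1} and graphs in which each new point is attached to a clique of $d$ earlier ones \cite{PV2}. These reconstruction results also take the curvature as given.

\subsection{Known vs.\ unknown curvature}
Reading curvature from finitely many distances goes back to Wald's embedding curvature of four points, which is known not to be unique in general; see \cite{Blu,Ber}. In data analysis, curvature is selected through the spectrum of a transformed distance matrix \cite{WHPD,LCM}, through stress \cite{LLRM}, or through strain \cite{MDCS}. The closest uniqueness result we know is that of Wilkins-Reeves and McCormick \cite{WM}, who identify the curvature from a triangle and the midpoint of one side. This rests on classical triangle comparison (Lemma~\ref{lem:comp} below) and needs three collinear points, which a configuration need not contain. To our knowledge, it has not been shown before that any bounded number of landmarks determines the curvature for all configurations in $\cH_d$.

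\subsection{Tools from real geometry and transcendence theory}
We use three published results. `Definable' refers to the o-minimal structure $\RR_{\mathrm{an},\exp}$. Every set described by a first-order formula in real polynomials, $\exp$ and $\log$ is definable. For $S\subset\RR^p\times\RR^q$ we write $S_a=\{z:(a,z)\in S\}$ for the fibre over $a\in\RR^p$.
\begin{enumerate}[label=(T\arabic*)]
\item \emph{Analytic cell decomposition} \cite{DM}. A definable set $S\subset\RR^p\times\RR^q$ is a finite union of definable sets all of whose non-empty fibres are connected real-analytic submanifolds of $\RR^q$. A definable subset with empty interior in such a manifold has smaller dimension.
\item \emph{Ax's theorem} \cite[Thm.~3]{Ax}. If real-analytic functions $f_1,\dots,f_r$, $r\ge1$, on an interval are $\QQ$-linearly independent modulo constants, then $\RR(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})$ has transcendence degree at least $r+1$ over $\RR$.
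\item \emph{Nash arcs} \cite[\S2.9]{BCR}. An infinite semialgebraic set contains an injective real-analytic arc whose coordinates are algebraic functions of the parameter.
\end{enumerate}

\section{The landmarked hydra algorithm with unknown curvature}

\subsection{Formulation of the embedding problem}
From now on the points $\xx_1,\dots,\xx_n$ are distinct, and only $D_L$, $D_N$ and $d$ are known. We call $\kappa'>0$ \emph{admissible} for $L$ if there are $\yy_1,\dots,\yy_n\in\cH_d$ such that $(\yy_j)_{j\in L}$ is spanning and
\[
\rho(\yy_i,\yy_j)=\sqrt{\kappa'}\,d_{ij}\qquad\text{for all } i\le n,\ j\in L.
\]
Thus the competing configurations are those to which Theorem~\ref{thm:KN} applies. We call $L$ \emph{decisive} if the set of admissible values is $\{\kappa\}$.

Set $A_L=\cosh(\sqrt{\kappa'}D_L)$ and, for $i=1,\dots,n$,
\[
a_i=\big(\cosh(\sqrt{\kappa'}\,d_{ij})\big)_{j\in L},\qquad A^{(i)}=\begin{pmatrix}A_L&a_i\\ a_i^\top&1\end{pmatrix}.
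\]
In terms of the ratio $\lambda=\sqrt{\kappa'/\kappa}$, we have $A^{(i)}=G_\lambda((\xx_j)_{j\in L},\xx_i)$. Admissibility is expressed by the usual rank condition of distance geometry.

\begin{lem}\label{lem:adm}
The value $\kappa'$ is admissible if and only if $A_L$ has signature $(1,d)$ and every $A^{(i)}$ has rank $d+1$. If $l=d+1$ and $A_L$ has this signature, the rank condition is equivalent to $\det A^{(i)}=0$, and to $a_i^\top A_L^{-1}a_i=1$.
\end{lem}
\begin{proof}
Necessity follows from (H2). Conversely, write $A_L$ as the Gram matrix of spanning points $(\yy_j)_{j\in L}$. The rank condition gives a vector $c$ with $A_Lc=a_i$ and $c^\top A_Lc=1$. Then $\yy_i=\sum_{j\in L}c_j\yy_j$ has the required products with the landmarks, and lies in $\cH_d$ by (H1). The last statement follows from $\det A^{(i)}=(1-a_i^\top A_L^{-1}a_i)\det A_L$.
\end{proof}

\subsection{Solving the embedding problem}
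As a function of $\sqrt{\kappa'}$, a minor of $A^{(i)}$ is a finite linear combination of real exponentials. Unless it vanishes identically, it has fewer real zeros than terms. This leads to Algorithm~\ref{algo}.

\begin{algorithm}[ht]
\caption{\texttt{K-hydra}$\,(D_L,D_N,d)$}\label{algo}
\begin{description}
\item[Input] The distance matrices $D_L$, $D_N$ for $l\ge d+1$ landmarks, and the dimension $d$.
\item[Step 1] Find a minor of order $d+2$ of some $A^{(i)}$ which does not vanish identically in $\kappa'$. If there is none, return \textbf{Null}.
\item[Step 2] Test the positive zeros of this minor for admissibility by Lemma~\ref{lem:adm}. Unless exactly one value $\hat\kappa$ passes, return \textbf{Null}.
\item[Return] The value $\hat\kappa$ and the output of $\texttt{L-hydra}\,(D_L,D_N,d,\hat\kappa)$.
\end{description}
\end{algorithm}

\begin{lem}\label{lem:algo}
If $L$ is decisive, \texttt{K-hydra} returns $\kappa$ and recovers $\xx_1,\dots,\xx_n$ up to isometry.
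\end{lem}
\begin{proof}
At $\kappa'=\kappa$ the matrix $A_L$ has signature $(1,d)$, so the landmarks are spanning. Its $d+1$ non-zero eigenvalues keep their signs for $\kappa'$ near $\kappa$. If all minors in Step 1 vanished identically, all these $\kappa'$ would be admissible. So Step 1 succeeds, Step 2 gives $\hat\kappa=\kappa$, and Theorem~\ref{thm:KN} applies.
\end{proof}

\subsection{Theoretical Properties}
It remains to determine when landmarks are decisive. The first theorem is our main result. The second gives explicit statements which also apply when $n$ is small.

\begin{thm}[Exact Recovery with Unknown Curvature]\label{thm:exact}
For every $d\ge2$ there is a constant $C_d$ with the following property. Let $\xx_1,\dots,\xx_n$ be any distinct points of $\cH_d$, and let $\kappa>0$. Then there are at most $C_d$ indices $k>d$ such that some $\kappa'\ne\kappa$ is admissible for
\[
L=\{1,\dots,d,k\}.
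\]
For every other $k$ for which these $d+1$ landmarks are spanning, $\texttt{K-hydra}\,(D_L,D_N,d)$ returns $\kappa$ and recovers all points up to isometry.
\end{thm}

\begin{thm}[Generic and Planar Configurations]\label{thm:small}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Fix $d+1$ spanning landmarks. For almost every pair $(\xx,\xx')\in\cH_d\times\cH_d$, they are decisive in every configuration which also contains $\xx$ and $\xx'$.
\item If $d=2$, every spanning set of at least five landmarks is decisive.
\end{enumerate}
\end{thm}

Both proofs use the following classical comparison, which we prove for completeness.

\begin{lem}\label{lem:comp}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Multiplying the sides of a non-degenerate hyperbolic triangle by $\lambda>1$ strictly decreases each angle.
\item Let $\phi$ be a $\lambda$-similarity, $\lambda>1$, on non-collinear points $\xx_1,\xx_2,\xx_3$. Let $\oo$ be an inner point of the segment $[\xx_1,\xx_2]$, and let $\oo'$ divide $[\phi(\xx_1),\phi(\xx_2)]$ in the same ratio. Then $\rho(\oo',\phi(\xx_3))<\lambda\rho(\oo,\xx_3)$.
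\item If the domain of a $\lambda$-similarity with $\lambda\ne1$ contains three distinct collinear points, then the whole domain is collinear.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Write the sides at a vertex as $\alpha+\gamma$, $\beta+\gamma$ and the opposite side as $\alpha+\beta$, with $\alpha,\beta,\gamma>0$. By the law of cosines, the angle $\theta$ of the scaled triangle satisfies
\[
\sin^2\frac\theta2=\frac{\sinh\lambda\alpha}{\sinh\lambda(\alpha+\gamma)}\cdot\frac{\sinh\lambda\beta}{\sinh\lambda(\beta+\gamma)}.
\]
Both factors are strictly decreasing in $\lambda$, because $t\coth t$ is strictly increasing for $t>0$.

(b) Put $a_j=\lambda\rho(\oo,\xx_j)$ and $c_j=\lambda\rho(\xx_3,\xx_j)$ for $j=1,2$. The function
\[
f(r)=\sum_{j=1}^2\frac{\cosh a_j\cosh r-\cosh c_j}{\sinh a_j}
\]
is strictly increasing for $r>0$. If the two triangles with sides $a_j,r,c_j$ exist, then $f(r)/\sinh r$ is the sum of the cosines of their angles opposite to $c_j$. For $r=\rho(\oo',\phi(\xx_3))$ these angles add up to $\pi$, so $f(r)=0$. For $r=\lambda\rho(\oo,\xx_3)$ they add up to less than $\pi$ by (a), so $f(r)>0$.

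(c) Inverting the map if necessary, assume $\lambda>1$. If $\oo$ lies between $\xx_1$ and $\xx_2$, then $\phi(\oo)=\oo'$. A point $\xx_3$ off their geodesic would contradict (b).
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:small}]
(a) Denote the landmarks by $\pp_0,\dots,\pp_d$. Let $\Lambda$ be the set of $\lambda>0$ for which $B_\lambda=G_\lambda(\pp_0,\dots,\pp_d)$ has signature $(1,d)$. It is open and contains $1$. For $\lambda\in\Lambda$ define a real-analytic function on $\cH_d$ by
\begin{equation}\label{eq:Q}
Q_\lambda(\xx)=b^\top B_\lambda^{-1}b,\qquad b=(T_\lambda(\xx\circ\pp_i))_{i=0}^d.
\end{equation}
Let $\qq_0,\dots,\qq_d\in\cH_d$ have Gram matrix $B_\lambda$, and let $\ee_0,\dots,\ee_d$ be the dual basis for the Lorentz product. Then $\yy=\sum_ib_i\ee_i$ satisfies $\yy\circ\qq_i=b_i$ and $\yy\circ\yy=Q_\lambda(\xx)$. For the midpoint $\oo$ of $[\pp_0,\pp_1]$ we claim that
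\begin{equation}\label{eq:mid}
Q_\lambda(\oo)<1\qquad\text{for all }\lambda\in\Lambda\setminus\{1\}.
\end{equation}
Otherwise $\pp_i\mapsto(\qq_i,0)$, $\oo\mapsto(\yy,\sqrt{Q_\lambda(\oo)-1})$ would be a $\lambda$-similarity in $\cH_{d+1}$, contrary to Lemma~\ref{lem:comp}(c). Hence $\{Q_\lambda=1\}$ is a null set for each $\lambda\in\Lambda\setminus\{1\}$.

Fix one such $\lambda_0$. If $Q_{\lambda_0}(\xx)\ne1$, then $\lambda\mapsto\det G_\lambda(\pp_0,\dots,\pp_d,\xx)$ is a non-zero exponential sum. So $Q_\lambda(\xx)=1$ for only finitely many $\lambda\in\Lambda\setminus\{1\}$, and almost every $\xx'$ has $Q_\lambda(\xx')\ne1$ for all of them. The set of pairs with $Q_\lambda(\xx)=Q_\lambda(\xx')=1$ for some $\lambda\in\Lambda\setminus\{1\}$ is $\sigma$-compact, and thus null by Fubini's theorem. Lemma~\ref{lem:adm} gives the claim.

(b) A false admissible value gives a $\lambda$-similarity $\phi$ between two non-collinear sets of at least five points in $\cH_2$. We may assume $\lambda>1$. By Lemma~\ref{lem:comp}(c), no three points of the domain are collinear. Geodesics are straight in the projective disc model, so by Esther Klein's observation \cite{ES} four of the points form a convex quadrilateral. Let its diagonals $[\xx_1,\xx_2]$ and $[\xx_3,\xx_4]$ meet in $\oo$. Lemma~\ref{lem:comp}(b) gives the contradiction
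\[
\lambda\rho(\xx_3,\xx_4)\le\rho(\phi(\xx_3),\oo')+\rho(\oo',\phi(\xx_4))<\lambda\rho(\xx_3,\oo)+\lambda\rho(\oo,\xx_4)=\lambda\rho(\xx_3,\xx_4).\qedhere
\]
\end{proof}

The proof of Theorem~\ref{thm:exact} needs three more lemmas. The first passes from large finite sets to analytic manifolds, by a dimension induction of a kind familiar in o-minimal geometry.

\begin{lem}\label{lem:descent}
Let $S\subset\RR^p\times\RR^q$ be definable, and let $F_a(z,z')$ be a definable function of $(a,z,z')$, defined for $z,z'\in S_a$. Suppose that each $F_a$ extends real-analytically to a neighbourhood of $S_a\times S_a$. Then there is a constant $C$, independent of $a$, with the following property. If $Z\subset S_a$, $|Z|>C$ and $F_a=0$ on $Z\times Z$, then there is a connected real-analytic submanifold $M\subset S_a$ which contains two points of $Z$ and satisfies $F_a=0$ on $M\times M$.
\end{lem}
\begin{proof}
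We use induction on $e=\max_a\dim S_a$, for all $p$ at once. If the lemma holds for finitely many definable subsets covering $S$, it holds for $S$ with the sum of their constants. By (T1) we may therefore assume that each non-empty $S_a$ is a connected analytic submanifold. For $e=0$ we take $C=1$.

Let $e>0$. Define two definable families with parameters $(a,w)$, $w\in S_a$, by
\[
S'_{a,w}=\{z\in S_a:F_a(w,z)=0\},\qquad S''_{a,w}=\{z\in S_a:F_a(z,w)=0\},
\]
except that a fibre equal to $S_a$ is replaced by the empty set. By analyticity these fibres have empty interior in $S_a$, and hence dimension less than $e$. The induction hypothesis, applied with the same functions $F_a$, gives constants $C'$ and $C''$. Put $C=\max(1,C',C'')$.

If $F_a(w,\cdot)\not\equiv0$ on $S_a$ for some $w\in Z$, then $Z\subset S'_{a,w}$ and we are done. Otherwise $F_a=0$ on $Z\times S_a$. If now $F_a(\cdot,w)\not\equiv0$ on $S_a$ for some $w\in S_a$, then $Z\subset S''_{a,w}$ and we are done again. In the remaining case take $M=S_a$.
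\end{proof}

The second lemma deals with rational ratios. We continue an arc into the part of the complex hyperboloid where the real part lies in $\cC$. This domain is known as the crown of hyperbolic space \cite{AG}, and its property \eqref{eq:slit} below is classical.

\begin{lem}\label{lem:rational}
Let $\lambda\ne1$ be a positive rational number. If the domain of a $\lambda$-similarity is infinite, then it is collinear.
\end{lem}
\begin{proof}
By (H3) we may assume $\lambda=a/b>1$ with positive integers $a,b$. Put $\mu=1/\lambda\in(0,1)$.

\emph{Step 1: An algebraic arc.} For points of $\cH_d$, the relation $\rho(\yy,\yy')=\lambda\rho(\xx,\xx')$ is equivalent to the polynomial equation $T_a(\xx\circ\xx')=T_b(\yy\circ\yy')$. This equation holds for any two points $(\xx,\yy)$, $(\xx',\yy')$ of the graph of the similarity. Taking closures in one point at a time, it holds for any two points of the Zariski closure $V\subset\RR^{2d+2}$ of the graph. So $V\cap(\cH_d\times\cH_d)$ is the graph of a $\lambda$-similarity extending the given one. By (T3) it contains an injective analytic arc $(\xx(t),\yy(t))$, $t\in I$, with algebraic coordinates. Both components are injective, and
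\begin{equation}\label{eq:real}
\xx(s)\circ\xx(t)=T_\mu(\yy(s)\circ\yy(t)),\qquad s,t\in I.
\end{equation}
By Lemma~\ref{lem:comp}(c) it suffices to prove that $\xx(I)$ is collinear.

After shrinking $I$, we regard it as an arc in the compact connected Riemann surface of the function field $\CC(t,\yy(t))$, on which $\yy$ is meromorphic. Let $\Gamma$ be this surface without the finitely many poles of $\yy$. On $\Gamma$ write $\yy=\bm\xi+i\bm\eta$ with real vectors $\bm\xi,\bm\eta$. From $\yy\circ\yy=1$ we get
\begin{equation}\label{eq:xi}
\bm\xi\circ\bm\eta=0,\qquad \bm\xi\circ\bm\xi-\bm\eta\circ\bm\eta=1,\qquad \yy\circ\overline{\yy}=2\,\bm\xi\circ\bm\xi-1.
\end{equation}
Let $\Omega$ be the component of the open set $\{z\in\Gamma:\bm\xi(z)\in\cC\}$ which contains $I$. For $t\in I$, the meromorphic function $z\mapsto\yy(z)\circ\yy(t)$ is non-constant, so on $\Gamma$ it omits only finitely many values. On $\Omega$ its real part is positive by (H1). Hence $\Omega\ne\Gamma$, and $\Omega$ has a boundary point $z_0\in\Gamma$. Necessarily $\bm\xi(z_0)\in\partial\cC$.

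\emph{Step 2: Continuation of $\xx$.} The Lorentz product is non-degenerate on the linear span of $\xx(I)$, by (H1). Choose a basis $\xx(t_1),\dots,\xx(t_r)$ of this span, with dual basis $\bm f_1,\dots,\bm f_r$. By \eqref{eq:real}, the formula
\[
\xx(z)=\sum_{j=1}^rT_\mu(\yy(z)\circ\yy(t_j))\,\bm f_j
\]
extends $\xx$. It is holomorphic in a neighbourhood of $\overline\Omega\subset\Gamma$, because the arguments of $T_\mu$ have non-negative real part on $\overline\Omega$.

If $\bm u\in\cC$, $\bm v\in\RR^{d+1}$ and $(\bm u+i\bm v)\circ(\bm u+i\bm v)$ is real, then $\bm u\circ\bm v=0$, and this number is positive by (H1). Applying this to $\yy(z)+\yy(z')$ and to $\yy(z)+\overline{\yy(z')}$ shows
\begin{equation}\label{eq:slit}
\yy(z)\circ\yy(z'),\ \ \yy(z)\circ\overline{\yy(z')}\ \notin(-\infty,-1]\qquad\text{for } z,z'\in\Omega.
\end{equation}
The identity theorem, applied to \eqref{eq:real} in one variable at a time, therefore gives
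\begin{equation}\label{eq:complex}
\xx(z)\circ\xx(z')=T_\mu(\yy(z)\circ\yy(z')),\qquad
\xx(z)\circ\overline{\xx(z')}=T_\mu\big(\yy(z)\circ\overline{\yy(z')}\big)
\end{equation}
on $\Omega\times\Omega$. In the second identity both sides are antiholomorphic in $z'$.

\emph{Step 3: $\bm\xi(z_0)=0$.} On $\Omega$ we have $0<\bm\xi\circ\bm\xi\le1$ by \eqref{eq:xi} and (H1). So $\yy\circ\overline\yy=\cos\theta$ with $\theta\in[0,\pi)$, and $\xx\circ\overline\xx=\cos\mu\theta$ by \eqref{eq:complex}. As $z\to z_0$ in $\Omega$ we have $\theta\to\pi$, and thus
\begin{equation}\label{eq:z0}
\xx(z_0)\circ\xx(z_0)=1,\qquad \xx(z_0)\circ\overline{\xx(z_0)}=\cos\mu\pi\in(-1,1).
\end{equation}
Consequently $\Theta=\lambda\arccos(\xx\circ\overline\xx)$ is a real-valued analytic function on a small disc $U$ around $z_0$. It equals $\theta$ on the non-empty open set $U\cap\Omega$. Hence $2\,\bm\xi\circ\bm\xi-1=\cos\Theta$ on all of $U$, so $\bm\xi\circ\bm\xi\ge0$ on $U$.

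Suppose that $\bm\xi(z_0)\ne0$. Then its first coordinate is positive, and after shrinking $U$ we have $\bm\xi(U)\subset\overline\cC$. The harmonic function $z\mapsto\bm\xi(z)\circ\bm\xi(z_0)$ is non-negative on $U$, zero at $z_0$, and positive on $U\cap\Omega$. This contradicts the minimum principle.

\emph{Step 4: Collinearity.} Write $\xx(z_0)=\cos(\mu\pi/2)\,\bm\alpha+i\sin(\mu\pi/2)\,\bm\beta$ with real vectors $\bm\alpha,\bm\beta$. Then \eqref{eq:z0} says that
\[
\bm\alpha\circ\bm\alpha=1,\qquad\bm\beta\circ\bm\beta=-1,\qquad\bm\alpha\circ\bm\beta=0.
\]
Let $t\in I$. By Step 3, $\yy(z_0)\circ\yy(t)=i\sinh\tau=\cosh(\tau+i\pi/2)$ for some $\tau\in\RR$. By \eqref{eq:T}, \eqref{eq:complex} and continuity, $\xx(z_0)\circ\xx(t)=\cosh(\mu\tau+i\mu\pi/2)$. Taking real and imaginary parts gives
\[
\bm\alpha\circ\xx(t)=\cosh\mu\tau,\qquad\bm\beta\circ\xx(t)=\sinh\mu\tau.
\]
The vector $\xx(t)-\cosh(\mu\tau)\bm\alpha+\sinh(\mu\tau)\bm\beta$ is thus orthogonal to $\bm\alpha$ and $\bm\beta$, and its Lorentz square is $1-\cosh^2\mu\tau+\sinh^2\mu\tau=0$. By (H1) it vanishes. So $\xx(I)$ lies in the plane spanned by $\bm\alpha$ and $\bm\beta$, i.e., on a geodesic.
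\end{proof}

The third lemma excludes an arc of exceptional landmarks, each of which may have its own false curvature. We abbreviate $P=(\pp_1,\dots,\pp_d)$.

\begin{lem}\label{lem:arc}
Let $\pp_1,\dots,\pp_d\in\cH_d$ and let $I$ be an open interval. There are no real-analytic maps $\xx:I\to\cH_d$ and $\lambda:I\to(0,\infty)\setminus\{1\}$, with $\xx$ injective and $\dot\xx$ nowhere zero, such that for all $s,t\in I$
\begin{gather}
G_{\lambda(t)}(P,\xx(t))\text{ has signature }(1,d),\label{eq:sig}\\
\det G_{\lambda(t)}(P,\xx(t),\xx(s))=0.\label{eq:det}
\end{gather}
\end{lem}
\begin{proof}
Suppose that such maps exist. We show that $\xx(I)\cup\{\pp_1,\dots,\pp_d\}$ is collinear. The matrix in \eqref{eq:sig} then has the form $[\cosh(\sigma_i-\sigma_j)]$ and rank at most $2<d+1$, a contradiction.

By \eqref{eq:sig} the arc avoids the $\pp_i$, so $u_i(s)=\rho(\xx(s),\pp_i)$ is analytic. Also, $G_{\lambda(t)}(P)$ is the Gram matrix of $d$ linearly independent points of $\cH_d$, and hence invertible. The determinant \eqref{eq:det} is therefore a quadratic polynomial in its entry $T_{\lambda(t)}(\xx(s)\circ\xx(t))$, with leading coefficient $-\det G_{\lambda(t)}(P)\ne0$.

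\emph{Case 1: $\lambda$ is a rational constant.} Choose $\qq_1,\dots,\qq_d\in\cH_d$ with last coordinate zero and Gram matrix $G_\lambda(P)$. By \eqref{eq:sig} and (H2) there is a unique $\yy(t)\in\cH_d$ with positive last coordinate and $\yy(t)\circ\qq_i=\cosh\lambda u_i(t)$ for all $i$. It depends continuously on $t$. Let $\yy^*(t)$ be its mirror image in the hyperplane through the $\qq_i$. Any $d+2$ vectors in $\RR^{d+1}$ have Gram determinant zero, so the roots of the quadratic polynomial are the two distinct numbers $\yy(s)\circ\yy(t)$ and $\yy^*(s)\circ\yy(t)$. The entry $T_\lambda(\xx(s)\circ\xx(t))$ equals the first root for $s=t$, and by continuity on all of $I\times I$. Thus $\pp_i\mapsto\qq_i$, $\xx(t)\mapsto\yy(t)$ is a $\lambda$-similarity, and Lemma~\ref{lem:rational} gives collinearity.

\emph{Case 2: $\lambda$ is not a rational constant.} We first show that the arc is geodesic. Write $\xx(s)-\xx(t)=(s-t)\bm g(s,t)$, where $\bm g$ is analytic on $I\times I$ and $\bm g\circ\bm g<0$. The signed distance
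\[
v(s,t):=\operatorname{sgn}(s-t)\,\rho(\xx(s),\xx(t))=2\arsinh\Big(\frac{s-t}{2}\sqrt{-\bm g\circ\bm g}\Big)
\]
is then analytic and antisymmetric on $I\times I$.

Let $k=2d$ and $t_1,\dots,t_k\in I$, and put $\lambda_j=\lambda(t_j)$, $v_j=v(\cdot,t_j)$. Among the functions $\lambda_ju_i$ choose a $\QQ$-basis $w_1,\dots,w_r$ of their span modulo constants. Consider the $r+2k$ functions
\begin{equation}\label{eq:list}
w_1,\dots,w_r,\quad v_1,\dots,v_k,\quad\lambda_1v_1,\dots,\lambda_kv_k.
\end{equation}
They belong to the field $K$ generated over $\RR$ by the $u_i$, the $v_j$, the coordinates of $\xx(s)$, and $e^{w_1},\dots,e^{w_r}$. As $\xx\circ\xx=1$, the transcendence degree of $K$ is at most $d+k+d+r=r+2k$. The exponentials of \eqref{eq:list} are algebraic over $K$. For $e^{v_j}$ this follows from $\cosh v_j(s)=\xx(s)\circ\xx(t_j)$. For $e^{\lambda_jv_j}$, note that every $e^{\lambda_ju_i}$ is algebraic over $K$, and that \eqref{eq:det} with $t=t_j$ is a quadratic equation for $\cosh\lambda_jv_j$ whose coefficients are polynomials in the $\cosh\lambda_ju_i$. By (T2), the functions \eqref{eq:list} are $\QQ$-linearly dependent modulo constants. Differentiating such a relation gives
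\begin{equation}\label{eq:relation}
\sum_{j}\big(a_j+b_j\lambda(t_j)\big)\,\partial_sv(s,t_j)=\sum_{i,j}c_{ij}\,\lambda(t_j)\,u_i'(s)\qquad\text{for all }s\in I,
\end{equation}
with rational coefficients. Since $w_1,\dots,w_r$ are independent, not all pairs $(a_j,b_j)$ are zero.

There are countably many choices of coefficients, and each is valid on a closed set of tuples $(t_1,\dots,t_k)\in I^k$. By Baire's theorem one choice is valid on an open box. Pick $j$ with $(a,b):=(a_j,b_j)\ne(0,0)$ and vary only $t=t_j$. Then \eqref{eq:relation} reads
\[
(a+b\lambda(t))\,\partial_sv(s,t)=\varphi(s)+\lambda(t)\psi(s)
\]
for some functions $\varphi,\psi$. Because $\lambda$ is analytic and not a rational constant, $a+b\lambda(t)\ne0$ on a smaller interval. There,
\[
h(s,t):=\partial_t\partial_sv(s,t)=\frac{\lambda'(t)}{(a+b\lambda(t))^2}\,\big(a\psi(s)-b\varphi(s)\big).
\]
So $h(s,t)h(s',t')=h(s,t')h(s',t)$ on an open subset of $I^4$, and by analyticity on all of $I^4$. Now $h$ is antisymmetric, and the choice $(s',t')=(t,s)$ gives $-h(s,t)^2=0$. Hence $v(s,t)=\sigma(s)-\sigma(t)$ for some function $\sigma$, and $\xx(I)$ is collinear by (H3).

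It remains to place the $\pp_i$ on the same geodesic. Parametrize $\xx$ by arc length, choose $t_0$ with $\lambda_0=\lambda(t_0)$ irrational, and put $\pp_0=\xx(t_0)$, $u_0(s)=s-t_0$. Let $\qq_0,\dots,\qq_d\in\cH_d$ have Gram matrix $G_{\lambda_0}(\pp_0,\dots,\pp_d)$, with dual basis $\ee_0,\dots,\ee_d$. As in \eqref{eq:Q}, equation \eqref{eq:det} with $t=t_0$ says that $\sum_i\cosh(\lambda_0u_i(s))\,\ee_i$ has Lorentz square $1$ for all $s$.

Now let $w=(w_1,\dots,w_r)$ be a $\QQ$-basis, chosen among $u_0,\dots,u_d$, of the span of these functions modulo constants. Each $\cosh u_i$ is a linear combination of $e^{s}$ and $e^{-s}$, so the $e^{w_j}$ generate a field of transcendence degree at most one. By (T2), $w_1,\dots,w_r$ are algebraically independent over $\RR$. As $\lambda_0$ is irrational, the $2r$ functions $w_j$, $\lambda_0w_j$ are then $\QQ$-linearly independent modulo constants. By (T2) again, they and their exponentials generate a field of transcendence degree at least $2r+1$. The $w_j$, $\lambda_0w_j$ and $e^{w_j}$ account for at most $r+1$. Hence $e^{\lambda_0w_1},\dots,e^{\lambda_0w_r}$ are algebraically independent.

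Write $u_i=\ell_i(w)+c_i$ with rational linear forms $\ell_i$ and real constants $c_i$, and set
\[
\yy(\zeta)=\sum_{i=0}^d\cosh\big(\lambda_0(\ell_i(\zeta)+c_i)\big)\,\ee_i,\qquad\zeta\in\RR^r.
\]
For a common denominator $m$, the function $\yy(\zeta)\circ\yy(\zeta)-1$ is a Laurent polynomial in the $e^{\lambda_0\zeta_j/m}$. It vanishes along $\zeta=w(s)$, so by algebraic independence it vanishes identically. By (H1), for \emph{all} $\zeta\in\RR^r$ we have $\yy(\zeta)\in\cH_d$ and $\rho(\yy(\zeta),\qq_i)=\lambda_0|\ell_i(\zeta)+c_i|$. The triangle inequality shows that $|\ell_i|-|\ell_0|$ is bounded on $\RR^r$, which forces $\ell_i=\pm\ell_0$. Thus $u_i(s)=\pm s+\mathrm{const}$, and $\pp_i$ lies on the geodesic through $\xx(I)$ by (H3).
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:exact}]
We apply Lemma~\ref{lem:descent} with parameter $P\in(\cH_d)^d$ to
\begin{gather*}
S_P=\{(\xx,\lambda)\in\cH_d\times(0,\infty):\lambda\ne1,\ G_\lambda(P,\xx)\text{ has signature }(1,d)\},\\
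F_P\big((\xx,\lambda),(\xx',\lambda')\big)=\det G_\lambda(P,\xx,\xx').
\end{gather*}
Both are definable, since $T_\lambda(u)=\cosh(\lambda\log(u+\sqrt{u^2-1}))$ for $u\ge1$ and the signature condition is semialgebraic in the matrix entries. By \eqref{eq:T}, $F_P$ extends analytically to the open set where all Lorentz products involved exceed $-1$. Let $C_d$ be the constant of the lemma. It depends only on $d$.

Now let $P=(\xx_1,\dots,\xx_d)$. For each $k$ such that $\{1,\dots,d,k\}$ has an admissible value other than $\kappa$, choose one such value $\kappa_k$ and put $\lambda_k=\sqrt{\kappa_k/\kappa}$. Let $Z$ be the set of the pairs $(\xx_k,\lambda_k)$. Lemma~\ref{lem:adm} gives $Z\subset S_P$ and $F_P=0$ on $Z\times Z$.

Suppose that $|Z|>C_d$. Then $F_P=0$ on $M\times M$ for a connected analytic submanifold $M\subset S_P$ containing two points of $Z$. Their $\xx$-components differ, so the projection $M\to\cH_d$ has non-zero differential at some point. A short analytic arc in $M$ through this point, in a direction outside the kernel of the differential, contradicts Lemma~\ref{lem:arc}. Hence $|Z|\le C_d$.

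For any other $k$ with spanning landmarks, $\kappa$ is admissible and no other value is. Lemma~\ref{lem:algo} completes the proof.
\end{proof}

\begin{cor}[Random and arbitrary landmarks]\label{cor:landmarks}
Let $\xx_1,\dots,\xx_n$, $n>d$, be any distinct points of $\cH_d$.
\begin{enumerate}[label=(\alph*)]
\item If $d+1$ landmarks are drawn uniformly without replacement, the probability that they are spanning but not decisive is at most $C_d/(n-d)$.
\item If $l>(d+1)C_d$, no value $\kappa'\ne\kappa$ is admissible. Hence \texttt{K-hydra} recovers the curvature and the points from every spanning set of more than $(d+1)C_d$ landmarks.
\end{enumerate}
\end{cor}
\begin{rem}
In geometric terms, a non-collinear subset of $\cH_d$ which has a similar copy of ratio $\lambda\ne1$ has at most $\max_{2\le e\le d}(e+1)C_e$ points. To see this for a finite set, regard it and its copy as subsets of $\cH_e$ with $e$ minimal. One of the two is then spanning. Use it as the competing configuration in (b), with all points as landmarks. The bound then also excludes infinite sets.
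\end{rem}
\begin{proof}
For (a), condition on the first $d$ landmarks and apply Theorem~\ref{thm:exact}. For (b), let $\kappa'\ne\kappa$ be admissible, with points $\yy_1,\dots,\yy_n$. Choose $B\subset L$ such that $(\yy_j)_{j\in B}$ is a basis of $\RR^{d+1}$. Each $\yy_k$ has a non-zero coordinate in this basis. So for some $j\in B$ at least $l/(d+1)$ indices $k\in L$ have a non-zero $j$-th coordinate. For each of them $\kappa'$ is admissible for $(B\setminus\{j\})\cup\{k\}$. Theorem~\ref{thm:exact} gives $l/(d+1)\le C_d$.
\end{proof}

\subsection{Practical implementation}
We add three comments on the use and the scope of these results.
\begin{description}
\item[Optimizing curvature.] In \cite[Sec.~3.4]{KN}, curvature is selected by running \texttt{L-hydra} for several values and the output is projected to $\cH_d$. If a run reproduces $D_L$ and $D_N$ exactly, its curvature parameter is admissible. For decisive landmarks, the true curvature is therefore the only one with zero error on the measured distances.
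\item[Analysis of runtime.] The minor in Step 1 has a number of terms, and hence of zeros, bounded in terms of $d$. For fixed $d$ and $l$, \texttt{K-hydra} needs $\cO(n)$ exact real operations and function evaluations, together with root finding and eigendecompositions whose size does not depend on $n$. The linear scaling of \texttt{L-hydra} is thus preserved.
\item[Limitations.] Like Theorem~\ref{thm:KN}, our results concern exact distances and a known dimension. The proof of Theorem~\ref{thm:exact} gives no numerical value for $C_d$. We do not know whether it can be taken polynomial in $d$.
\end{description}

\section{Examples}\label{sec:examples}
The following examples show that several natural strengthenings of our results are false.

\paragraph{Exceptional landmarks exist.}
Let $\pp_0,\dots,\pp_d$ be any spanning landmarks, and use the notation of \eqref{eq:Q}. Let $\xx$ lie in the interior of their simplex. At $\lambda=1$, the vector $c=B_\lambda^{-1}b$ consists of the coordinates of $\xx$ in the basis $(\pp_i)$. It is therefore positive for $\lambda$ near $1$, and so is $Q_\lambda(\xx)=c^\top b$. Put $s_i=\sinh\lambda\rho(\xx,\pp_i)$. Let $\theta_{ij}(\lambda)$ be the angle at $\xx$ of the triangle $\pp_i\xx\pp_j$ after scaling by $\lambda$, with $\theta_{ii}=0$. For $\lambda$ slightly above $1$, the law of cosines and Lemma~\ref{lem:comp}(a) give
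\[
Q_\lambda(\xx)^2-Q_\lambda(\xx)=\sum_{i,j}c_ic_js_is_j\cos\theta_{ij}(\lambda)>\sum_{i,j}c_ic_js_is_j\cos\theta_{ij}(1)\ge0,
\]
since $[\cos\theta_{ij}(1)]$ is a Euclidean Gram matrix. So $Q_\lambda(\xx)>1$.

By \eqref{eq:mid}, the function $Q_\lambda-1$ changes sign on $\cH_d$, and thus has infinitely many zeros. Taking these as non-landmarks gives arbitrarily large configurations in which the given landmarks are not decisive. The exceptions in Theorem~\ref{thm:exact} therefore cannot be removed.

Next fix $\lambda_0>1$ with $[1,\lambda_0]\subset\Lambda$. Every interior point $\xx$ close to the midpoint $\oo$ has $Q_{\lambda_0}(\xx)<1$, and hence $Q_\lambda(\xx)=1$ for some $\lambda\in(1,\lambda_0)$. For this open set of $\xx$, even the full distance matrix of $\pp_0,\dots,\pp_d,\xx$ admits a second curvature. For $d=2$ this is the classical ambiguity of Wald's curvature. So the two extra points in Theorem~\ref{thm:small}(a) and the five landmarks in Theorem~\ref{thm:small}(b) are both optimal.

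\paragraph{A bounded number of extra landmarks is not enough.}
For $k\ge1$ and $d=5k+1$ we construct $d+1+k$ spanning landmarks whose distances admit two curvatures. So the threshold in Corollary~\ref{cor:landmarks}(b) cannot be replaced by $d+\cO(1)$.

Let $f=T_{3/2}$. It is increasing and strictly convex on $[1,\infty)$, and $f(u)=\sqrt2\,u^{3/2}+\cO(u^{-1/2})$. By (H2) it suffices to find a symmetric matrix $A$ of order $6k+2$, with unit diagonal and other entries above $1$, such that $A$ and its entrywise image $B=f[A]$ both have signature $(1,d)$. We first choose diagonal blocks $A_\nu$ and weight vectors $w_\nu$. We write $B_\nu=f[A_\nu]$, and $v_\nu$ for the entrywise power $w_\nu^{3/2}$.

For $\nu=1,\dots,k$, let $A_\nu$ be the Gram matrix of the centre and the vertices of an equilateral triangle of circumradius $\arcosh u$. Let $w_\nu=(1,u,u,u)^\top$ be its first column. The kernel of $A_\nu$ is a line in $w_\nu^\perp$, and by (H1), $A_\nu$ is negative definite on $w_\nu^\perp$ modulo this line. The space $v_\nu^\perp$ is spanned by $(u^{3/2},-\frac13,-\frac13,-\frac13)$ and by the vectors $(0,c)$ with $\sum c_i=0$, which are orthogonal to it. The latter are eigenvectors of $B_\nu$ with a negative eigenvalue. On the former, the quadratic form of $B_\nu$ equals
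\[
u^3-2u^{3/2}f(u)+\tfrac13+\tfrac23f\big(\tfrac{3u^2-1}{2}\big)=\big(1-2\sqrt2+\sqrt3+o(1)\big)u^3\qquad(u\to\infty).
\]
Fix $u$ so large that this is negative. Then $B_\nu$ is negative definite on $v_\nu^\perp$.

Let $B_0$ be the Gram matrix of the $2k+2$ vertices of a regular cross-polytope in $\cH_{k+1}$. Put $A_0=f^{-1}[B_0]$ and $w_0=v_0=(1,\dots,1)^\top$. A matrix of this pattern, with entry $\alpha$ for adjacent and $\beta$ for opposite vertices, has on $w_0^\perp$ the eigenvalues $1-\beta<0$ and $1+\beta-2\alpha$, the latter with multiplicity $k$. For $B_0$ the latter is zero. For $A_0$ it is therefore negative, by strict concavity of $f^{-1}$.

Give $A$ the off-diagonal blocks $Rw_\nu w_{\nu'}^\top$ with $R$ large. Let $w$ and $v$ be the concatenations of the $w_\nu$ and of the $v_\nu$. With $R'=\sqrt2R^{3/2}$,
\[
A=Rww^\top+\bigoplus_{\nu=0}^k(A_\nu-Rw_\nu w_\nu^\top),\qquad
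B=R'vv^\top+\bigoplus_{\nu=0}^k(B_\nu-R'v_\nu v_\nu^\top)+\cO(R^{-1/2}).
\]
The $k$-dimensional space $\bigoplus_{\nu\ge1}\ker A_\nu$ lies in $\ker A$. The $k$-dimensional space $\ker B_0$ lies in $\ker B$, because each row of $B$ outside block $0$ is constant on the columns of that block. On the orthogonal complements of these two spaces, the respective direct sums are negative definite, uniformly for large $R$. There, $A$ and $B$ are rank-one perturbations of negative definite matrices of order $5k+2$, and they have positive trace. Both thus have signature $(1,5k+1)$.

\paragraph{The result fails on spheres.}
On the unit sphere in $\RR^4$ consider the closed curves
\[
\xx(t)=\tfrac1{\sqrt3}\big(\sqrt2,\cos t,\sin t,0\big),\qquad
\yy(t)=\tfrac13\big(\sqrt8\cos t,\sqrt8\sin t,\cos2t,\sin2t\big).
\]
They satisfy $\langle\xx(s),\xx(t)\rangle\ge\frac13$ and $\langle\yy(s),\yy(t)\rangle=2\langle\xx(s),\xx(t)\rangle^2-1$. Hence $\xx(t)\mapsto\yy(t)$ doubles all spherical distances and maps a small circle onto a curve spanning $\RR^4$. The spherical analogues of Lemma~\ref{lem:rational} and of the bound in Theorem~\ref{thm:exact} are therefore false.

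\end{document}
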